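# THE EFFICIENCY BOUND FOR A DENSITY WITH EXPONENTIALLY DECREASING CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$ and characteristic function $\varphi$. An estimator $\hat f_n$ will be judged by

$$L_n\equiv(2\pi)^d\int(\hat f_n-f)^2\,dx,\qquad I_n^2\equiv EL_n .$$

Watson and Leadbetter [20] found the least value $J_n^2$ of $I_n^2$ among kernel estimators, and Pickands [15] defined efficiency as the limit of $J_n^2/I_n^2$. His point of comparison was parametric theory. There one estimator attains a certain bound at every parameter value, and no estimator improves on it outside a null set (Le Cam [13], Bahadur [1]). Pickands showed that one estimator attains $J_n^2$, under truncated loss, on a wide class of densities with rapidly decreasing $\varphi$. Mean square results of this kind are given by Rigollet [16] and Efromovich [6]. But $J_n^2$ is a bound only for kernel estimators. This leaves the question of what the bound for all estimators is, and whether it can be attained.

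We answer this question, in every dimension, for the class $\mathcal A$ of densities such that $\int|\varphi(t)|^2e^{2a|t|}dt<\infty$ for some $a>0$. Such a density is analytic, and the bound is determined by its complete analytic continuation.

Let $\Omega_f$ be the domain of existence of $f$, which may have many sheets. Let $u$ be the largest plurisubharmonic function on $\Omega_f$ which is at most 1 and vanishes on the original copy of $\mathbb R^d$. The slope of $u$ at a real point $x$ in the direction $iy$ is the support function of a convex set $B(x)$. Writing $|B|$ for volume, put

$$V(f)\equiv2^{-d}\int f(x)\,|B(x)|\,dx. \tag{1.1}$$

On the line, $V(f)=\int f\kappa\,dx$, where $\kappa$ is the normal derivative of $u$ along the real axis. We prove two statements.

(A) *One estimator sequence satisfies $\limsup nI_n^2/(\log n)^d\le V(f)$ for every $f\in\mathcal A$.*

(B) *Fix any Stein domain over $\mathbb C^d$ which is symmetric under conjugation and contains a tube about $\mathbb R^d$. Then every estimator sequence satisfies $\limsup nI_n^2/(\log n)^d\ge V(f)$ for almost every $f\in\mathcal A$ which is holomorphic on that domain.*

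Every $\Omega_f$ is a domain of the kind in (B), and nothing is assumed about the boundary. "Almost every" refers to an arbitrarily small random exponential tilt, applied to any density of the class. The law of the tilt depends on the domain, but not on that density.

Suppose that $d=1$ and that $\varphi$ is in Pickands' class $D_1$, with $-\log|\varphi(t)|^2\sim2at$. Then the ratio of the new bound to $J_n^2$ tends to $aV(f)$. We show that this is less than 1 unless the edges of the strip $|\operatorname{Im}z|<a$ are natural boundaries of $f$. A change of variable also gives the bound for densities analytic in a sector, with power decay at $0$ and $\infty$. These include the Gamma densities of shape greater than 1, which Pickands' estimator did not cover.

Section 2 defines the bound precisely. Statement (A) is proved in Section 3 and statement (B) in Section 4. Section 5 contains the applications, and Section 6 relates the results to earlier work.

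**2. The bound.** We write $\|\cdot\|$ for the norm of $L_2(\mathbb R^d)$, $\mathcal Fg(t)=\int e^{it\cdot x}g(x)\,dx$, and $T_a=\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}$. "Plurisubharmonic" is abbreviated to psh.

It costs nothing to carry a known weight $w(x)=e^{c\cdot x}$, with $c\in\mathbb R^d$ fixed. From now on

$$L_n\equiv(2\pi)^d\|w(\hat f_n-f)\|^2 .$$

The Introduction describes the case $w=1$, and only Theorem 5.2 uses another weight.

DEFINITION. A density $f$ belongs to $\mathcal A$ if $f$ and $w^2f$ are bounded and integrable, and $q\equiv wf$ satisfies $\int|\mathcal Fq|^2e^{2a|t|}dt<\infty$ for some $a>0$.

For $w=1$ the last condition implies the others. By the Paley–Wiener theorem, it holds if and only if $q$ extends holomorphically to some tube, with $\|q(\cdot+iy)\|$ bounded there.

DEFINITION. A *domain* is a connected Stein manifold $\Omega$ together with

- a locally biholomorphic map $z:\Omega\to\mathbb C^d$;
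- an open subset which $z$ maps bijectively onto some $T_a$, and which we identify with $T_a$;
- an antiholomorphic involution which is conjugation on $T_a$.

Inside $\Omega$, the symbol $\mathbb R^d$ always means the real points of this copy of $T_a$. The class $\mathcal A(\Omega)$ consists of those $f\in\mathcal A$ which extend holomorphically to $\Omega$.

For $d=1$ the Stein condition is automatic. For $f\in\mathcal A$, the space $\Omega_f$ of all germs obtained from $f$ by analytic continuation is a domain. It is Stein by Oka's theorem ([10], Section 5.4), and symmetric because $f$ is real.

For an open set $W\subset\Omega$, let $u_W$ be the supremum of all psh functions $v$ on $W$ such that $0\le v\le1$ and $v=0$ on $W\cap\mathbb R^d$. We call these functions *competitors*. For $x\in W\cap\mathbb R^d$ define

$$\rho_W(x,y)\equiv\limsup_{x'\to x,\ y'\to y,\ t\downarrow0}t^{-1}u_W(x'+ity'),$$

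$$B_W(x)\equiv\{\xi:\ \xi\cdot y\le\rho_W(x,y)\text{ for all }y\in\mathbb R^d\}.$$

Finally, let

$$V_\Omega(f)\equiv2^{-d}\int w^2f\,|B_\Omega|\,dx,\qquad V(f)\equiv V_{\Omega_f}(f). \tag{2.1}$$

If $f\in\mathcal A(\Omega)$, the natural map $\Omega\to\Omega_f$ pulls competitors back to competitors. Hence $V(f)\le V_\Omega(f)$.

THEOREM 2.1. *Let $W\subset\Omega$ be open and $x\in W\cap\mathbb R^d$.*

(i) *The function $u_W$ is a competitor, and $u_W(x'+iy)\le C|y|$ near $x$. For $W=\Omega$, one constant $C$ serves on all of $T_a$.*

(ii) *The function $\rho_W(x,\cdot)$ is the support function of the compact convex set $B_W(x)$. For each $\delta>0$,*

$$u_W(x'+iy)\le\rho_W(x,y)+\delta|y| \tag{2.2}$$

*when $x'+iy$ is close enough to $x$. The volume $|B_W(\cdot)|$ is upper semicontinuous.*

(iii) *If open sets $W_k$ increase to $\Omega$, then $B_{W_k}(x)$ decreases to $B_\Omega(x)$.*

(iv) *For each $y$, $t^{-1}u_\Omega(\cdot+ity)\to\rho_\Omega(\cdot,y)$ in $L_{1,\mathrm{loc}}(\mathbb R^d)$ as $t\downarrow0$.*

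All four parts rest on one estimate.

LEMMA 2.1. *Let $v$ be a competitor on $W$. Let $x,y$ be real, and suppose that $x+\zeta y\in W\cap T_a$ for all complex $|\zeta|\le r$. Put*

$$m_r(x,y)\equiv\frac2{\pi r}\int_0^\pi v(x+re^{i\alpha}y)\sin\alpha\,d\alpha .$$

*Then $v(x+ity)\le t\,m_r(x,y)/(1-t^2/r^2)$ for $0<t<r$.*

PROOF. The function $v(x+\zeta y)$ is subharmonic and vanishes for real $\zeta$. In the upper half disc of radius $r$, harmonic measure at $it$ has, on the arc, the density

$$\frac{r^2-t^2}{2\pi}\left(\frac1{r^2+t^2-2rt\sin\alpha}-\frac1{r^2+t^2+2rt\sin\alpha}\right)\le\frac{2rt\sin\alpha}{\pi(r^2-t^2)} .$$

Integrating $v$ against this density gives the result. ∎

PROOF OF THEOREM 2.1. (i) Since $m_r\le4/(\pi r)$, the lemma gives $v(x'+iy)\le C|y|$ near $x$, uniformly over competitors. If $W=\Omega$, we may use $r=a/2$ for all real points and unit directions. The upper regularization of $u_W$ is psh and obeys the same bound. It is therefore a competitor, and equals $u_W$.

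(ii) For $z$ in a fixed ball and small $\epsilon$, take the supremum of $t^{-1}u_W(x'+tz)$ over real $x'$ with $|x'-x|<\epsilon$ and over $0<t<\epsilon$. Its upper regularization is psh, and decreases to $\rho_W(x,\operatorname{Im}z)$ as $\epsilon\downarrow0$. A psh function of $\operatorname{Im}z$ alone is convex. So $\rho_W(x,\cdot)$ is finite, convex and positively homogeneous, which makes it a support function.

Its continuity and the compactness of the unit sphere give (2.2). By (2.2), $B_W(x')$ lies within distance $\delta$ of $B_W(x)$ for $x'$ near $x$. This gives the semicontinuity.

(iii) Take $v=u_W$ in the lemma. By Fatou's lemma $m_r$ is upper semicontinuous, so $\rho_W\le m_r$. By (2.2), $\limsup_{r\downarrow0}m_r\le\rho_W$. Thus

$$\rho_W(x,y)=\inf_rm_r(x,y)=\lim_{r\downarrow0}m_r(x,y). \tag{2.3}$$

The functions $u_{W_k}$ decrease to a competitor on $\Omega$ which is at least $u_\Omega$, and hence equals $u_\Omega$. For fixed $r$ the corresponding means $m_r$ converge. By (2.3), $\rho_{W_k}\downarrow\rho_\Omega$.

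(iv) Let $0\le\chi\in C_c^\infty(\mathbb R^d)$, and put

$$\Phi(s+it)\equiv\int\chi(x)\,u_\Omega(x+(s+it)y)\,dx=\int\chi(x-sy)\,u_\Omega(x+ity)\,dx .$$

Near $0$ this function is subharmonic, with $|\partial_s^2\Phi|\le C$ and $|\Phi(s+it)-\Phi(it)|\le C|st|$. Mollification shows that $\Phi(it)+Ct^2$ is convex in $t$. As $\Phi(0)=0$, the ratio $\Phi(it)/t$ has a limit as $t\downarrow0$.

The integral $\int\chi m_r\,dx=\frac2{\pi r}\int_0^\pi\Phi(re^{i\alpha})\sin\alpha\,d\alpha$ has the same limit as $r\downarrow0$, and by (2.3) this limit is $\int\chi\rho_\Omega\,dx$. So the difference $t^{-1}u_\Omega(\cdot+ity)-\rho_\Omega(\cdot,y)$ has $\chi$-integral tending to 0. Its positive part tends to 0 boundedly, by the definition of $\rho_\Omega$. Together these facts give (iv). ∎

**3. An estimator sequence which attains the bound.**

THEOREM 3.1. *There is an estimator sequence $f_n^*$, depending only on $d$ and $w$, such that for every domain $\Omega$ and every $f\in\mathcal A(\Omega)$,*

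$$\limsup_{n\to\infty}nI_n^2/(\log n)^d\le V_\Omega(f).$$

*In particular, the upper limit is at most $V(f)$ for every $f\in\mathcal A$.*

In this section $N\equiv\frac12\log n$. The idea is to start from a preliminary estimate which can be continued almost as far as $f$ can. Near $x$, its error then has almost no frequencies outside $NB(x)$, although $f$ itself may have many. We correct it by applying a sharp frequency cut-off, varying with $x$, to the residual.

Call an open subset of a domain a *ball* if $z$ maps it bijectively onto a Euclidean ball with rational center and radius. A *piece* is a finite union of balls. Two continuous sections of $z$ over a connected set agree everywhere or nowhere. Hence a piece, with its real part, is determined up to isomorphism by the projected balls, by which pairs of balls meet, and by which balls meet $\mathbb R^d$. So there are only countably many pieces, even though there are uncountably many domains.

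A *design* consists of

- positive integers $A,M,R$ and a piece $W$;
- rational open balls $U_1,\dots,U_J\subset\mathbb R^d$ which cover $\{|x|\le R\}$;
- convex polytopes $D_1,\dots,D_J$ with rational vertices.

Put $U_0=\{|x|>R\}$ and $D_0=\{|\xi|\le4A\}$. For each design fix smooth functions $\chi_j\ge0$, supported in $U_j$, with $\sum_0^J\chi_j^2=1$. There are countably many designs.

Let $\mathcal C$ be the set of real functions $g$ with $\int|\mathcal Fg|^2e^{2|t|/A}dt\le A^2$ which agree on $W\cap\mathbb R^d$ with a holomorphic function on $W$ bounded by $M$. This set is convex and contains 0. It is closed in $L_2$ by Fatou's lemma and Montel's theorem.

For large $n$, divide the sample into three parts of sizes $n_1=n_3=\lfloor n/\sqrt{\log n}\rfloor$ and $n_2=n-2n_1$. Let $\nu_l$ be the measure with mass $w(X_i)/n_l$ at each point $X_i$ of the $l$th part. Its mean has density $q=wf$. Let $\Pi_D$ multiply the Fourier transform by the indicator of $D$. For bounded real $\chi$, Parseval's identity gives

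$$(2\pi)^dE\|\Pi_D(\chi(\nu_l-q))\|^2\le n_l^{-1}|D|\int\chi^2w^2f\,dx. \tag{3.1}$$

Let $\tilde q$ be the point of $\mathcal C$ nearest in $L_2$ to $\Pi_{ND_0/2}\,\nu_1$. The estimator of $q$ attached to the design is

$$\hat q\equiv\tilde q+\sum_{j=0}^J\chi_j\,\Pi_{ND_j}\big(\chi_j(\nu_2-\tilde q)\big). \tag{3.2}$$

Write $H_D$ for the support function of $D$. We say that the design *fits* $f\in\mathcal A(\Omega)$ if $W\subset\Omega$, $q\in\mathcal C$, and for some $\delta>0$,

$$x+iy\in W\cap T_a,\qquad u_W(x+iy)\le H_{D_j}(y)-\delta|y| \tag{3.3}$$

whenever $1\le j\le J$, $x\in U_j$ and $|y|\le\delta$. The proof of the theorem uses three lemmas.

LEMMA 3.1. *Let $\chi\in C_c^\infty(\mathbb R^d)$, let $D$ be compact and convex, and let $\delta>0$. Suppose that $h$ is holomorphic near $\{x+iy:x\in\operatorname{supp}\chi,\ |y|\le\delta\}$, and that on this set*

$$|h(x+iy)|\le\eta\exp\{N(H_D(y)-\delta|y|)\}.$$

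*Then $\|(1-\Pi_{ND})(\chi h)\|\le C_k\eta N^{-k}$ for every $k$, where $C_k$ does not depend on $h$, $\eta$ or $N\ge1$.*

PROOF. For $t\notin ND$ there is a unit vector $e$ with $t\cdot e=NH_D(e)+\operatorname{dist}(t,ND)$. Put $\sigma=\delta N+\operatorname{dist}(t,ND)$ and $F(z)=h(z)e^{it\cdot z}$. Then $|F(x+ise)|\le\eta e^{-\sigma s}$ for $x\in\operatorname{supp}\chi$ and $0\le s\le\delta$. For an integer $l$, let

$$G(s)\equiv\int F(x+ise)\sum_{j=0}^l\frac{(is)^j}{j!}(e\cdot\nabla)^j\chi(x)\,dx .$$

By the Cauchy–Riemann equations and integration by parts,

$$G'(s)=-i\,\frac{(is)^l}{l!}\int F(x+ise)\,(e\cdot\nabla)^{l+1}\chi(x)\,dx .$$

Consequently

$$|\mathcal F(\chi h)(t)|=|G(0)|\le C\eta\Big(e^{-\sigma\delta}+\int_0^\delta s^le^{-\sigma s}ds\Big)\le C\eta\,\sigma^{-l-1}.$$

For large $l$, the integral of the square over $t\notin ND$ is at most $C\eta^2N^{d-2l-2}$. ∎

LEMMA 3.2. *If the design fits $f$, then*

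$$\limsup_{n\to\infty}nN^{-d}(2\pi)^dE\|\hat q-q\|^2\le\sum_{j=0}^J|D_j|\int\chi_j^2w^2f\,dx. \tag{3.4}$$

PROOF. Let $h=q-\tilde q$. By (3.2),

$$\hat q-q=\sum_j\chi_j\Pi_{ND_j}(\chi_j(\nu_2-q))-\sum_j\chi_j(1-\Pi_{ND_j})(\chi_jh).$$

For any functions $g_j$ we have $\|\sum\chi_jg_j\|^2\le\sum\|g_j\|^2$. By (3.1), the first sum therefore contributes at most the right side of (3.4). It suffices to prove that, for each $j$,

$$E\|(1-\Pi_{ND_j})(\chi_jh)\|^2=o(1/n). \tag{3.5}$$

Projection on $\mathcal C$ does not increase the distance to $q$, so (3.1) gives $E\|h\|^2\le CN^{d+1}/n$. On $\{|t|>2AN\}$, the function $\mathcal Fh$ has $L_2$ norm at most $Ce^{-2N}$ and $L_1$ norm at most $Ce^{-N}$. Hence $\|h\|_\infty\le C(N^{d/2}\|h\|+e^{-N})$. The random number $\eta\equiv e^{-N}+\|h\|+\|h\|_\infty$ thus satisfies

$$E\eta^2\le CN^{2d+1}/n. \tag{3.6}$$

On $W$ we have $|h|\le2M$. It follows that $\log^+(|h|/\eta)/\log(2Me^N)$ is a competitor, and so

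$$|h|\le2M\eta\,e^{Nu_W}\quad\text{on }W .$$

For $j\ge1$, (3.5) now follows from (3.3), Lemma 3.1 and (3.6).

For $j=0$, write $\chi_0=1-\psi$ with $\psi\in C_c^\infty$, and split $\mathcal Fh$ at $|t|=2AN$. Young's inequality gives

$$\|(1-\Pi_{ND_0})(\chi_0h)\|\le Ce^{-2N}+\|h\|\int_{|t|>2AN}|\mathcal F\psi|\,dt\le C_k\eta N^{-k}$$

for every $k$. So (3.5) holds here too. ∎

LEMMA 3.3. *For $f\in\mathcal A(\Omega)$ and $\epsilon>0$, there is a design which fits $f$ and for which the right side of (3.4) is at most $2^dV_\Omega(f)+2\epsilon$.*

PROOF. Choose $A$ with $\int|\mathcal Fq|^2e^{2|t|/A}dt\le A^2$, and then $R$ with $|D_0|\int_{|x|>R}w^2f\,dx<\epsilon$. The function $|B_\Omega|$ is bounded and upper semicontinuous. So there is a continuous $\beta>|B_\Omega|$ with $\int\beta w^2f\,dx\le2^dV_\Omega(f)+\epsilon$.

Let $W_k$ be relatively compact pieces increasing to $\Omega$, and fix $x$ with $|x|\le R$. By Theorem 2.1(iii), $|B_{W_k}(x)|<\beta(x)$ for some $k$. Choose $\delta>0$ and a rational polytope $D$ which contains the $2\delta$-neighborhood of $B_{W_k}(x)$ and has $|D|<\beta(x)$.

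By (2.2), there is a rational ball $U\ni x$ on which $|D|<\beta$ and on which (3.3) holds for $W_k$ and $D$, after $\delta$ is reduced if necessary. Increasing $k$ preserves (3.3).

Select a finite cover of $\{|x|\le R\}$ by such balls. Let $W$ be the largest of the corresponding pieces, and take $M\ge\sup_W|q|$. The design fits $f$, and $\sum_{j\ge1}|D_j|\chi_j^2\le\beta$. ∎

PROOF OF THEOREM 3.1. Enumerate the designs. Let $\mathcal L$ be the real span of the functions $\operatorname{Re}\hat q$ for the first $k_n=\lfloor(\log n)^{1/4}\rfloor$ of them. Let $(e_i)$ be the orthonormal basis of $\mathcal L$ given by the Gram–Schmidt process, and define

$$wf_n^*\equiv\sum_ie_i\int e_i\,d\nu_3 .$$

Given the first two parts of the sample, the expectation of $\|wf_n^*-q\|^2$ is at most

$$\operatorname{dist}(q,\mathcal L)^2+k_n\|w^2f\|_\infty/n_3 .$$

The last term is $O((\log n)^{3/4}/n)$. The design of Lemma 3.3 is eventually among the first $k_n$. Lemma 3.2 therefore gives $\limsup nN^{-d}I_n^2\le2^dV_\Omega(f)+2\epsilon$. Now let $\epsilon\downarrow0$. ∎

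**4. The lower bound.** Fix a domain $\Omega\supset T_a$, and write $u,\rho,B$ for $u_\Omega,\rho_\Omega,B_\Omega$. Let $\mathcal H$ be the space of holomorphic functions on $\Omega$ which are real on $\mathbb R^d$ and bounded on $T_{a/2}$. For $f_0\in\mathcal A(\Omega)$ and $h\in\mathcal H$, put

$$f_h\equiv f_0e^h\Big/\int f_0e^h\,dx .$$

The Paley–Wiener description of $\mathcal A$ shows that $f_h\in\mathcal A(\Omega)$.

THEOREM 4.1. *For every domain $\Omega$ there is a probability measure $\mu$ on $\mathcal H$ such that, for every $f_0\in\mathcal A(\Omega)$, every estimator sequence and every $\epsilon>0$,*

$$\int P_{f_h}\big\{L_n<(1-\epsilon)V_\Omega(f_h)(\log n)^d/n\big\}\,d\mu(h)\to0. \tag{4.1}$$

*Consequently, for $\mu$-almost every $h$, the risk at $f_h$ satisfies*

$$\limsup_{n\to\infty}nI_n^2/(\log n)^d\ge V_\Omega(f_h)=V(f_h). \tag{4.2}$$

*The measure can be chosen so that $\sup_{T_{a/2}}|h|$ is almost surely less than any prescribed positive number.*

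We need many perturbations which are holomorphic on all of $\Omega$. Two lemmas supply them, using the following form of Hörmander's estimate. It is Theorem 4.4.2 of [10] for open subsets of $\mathbb C^d$, and a case of Demailly [5], Théorème 5.1, in general.

*Let $\zeta$ be a locally biholomorphic map of a Stein manifold into $\mathbb C^d$, and let $dv_\zeta$ be Lebesgue measure in the coordinate $\zeta$. If $\Phi$ is bounded and psh, and $\alpha$ is a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form, then $\bar\partial s=\alpha$ has a solution with*

$$\int|s|^2e^{-\Phi}(1+|\zeta|^2)^{-2}dv_\zeta\le C_d\int|\alpha|^2e^{-\Phi}dv_\zeta. \tag{4.3}$$

Fix a function $\gamma$ with $\|\gamma\|=1$ and $\gamma(0)\ne0$, whose Fourier transform is smooth and supported in the unit ball. Let $\gamma_j(s)=j^{-d/2}\gamma(s/j)$. For integers $j,N\ge1$ define the wave packets

$$g^{j,N}_{x,\xi}(s)\equiv N^{d/2}\gamma_j(N(s-x))\,e^{-iN\xi\cdot(s-x)} .$$

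Let $E_j$ be the set of $(x,\xi)$ such that $|x|\le j$ and the ball of radius $1/j$ about $\xi$ lies in $B(x)$. These compact sets increase to $\{(x,\xi):\xi\in\operatorname{int}B(x)\}$.

LEMMA 4.1. *For all large $N$ there are finite-dimensional real spaces $S_N\subset\mathcal H\cap L_2(\mathbb R^d)$ with the following properties.*

(a) *We have $\dim S_N\le CN^{2d}$, and $\sup_{\mathbb R^d}|h|\le CN^d\|h\|$ for $h\in S_N$.*

(b) *If $K$ is $T_{a/2}$ or a compact subset of $\Omega$, then $\sup_K|h|\le e^{N+o(N)}\|h\|$, uniformly for $h\in S_N$.*

(c) *For each $j$, $\int_{E_j}\operatorname{dist}(g^{j,N}_{x,\xi},\,S_N+iS_N)^2\,dx\,d\xi\to0$, where the distance is in $L_2(\mathbb R^d)$.*

PROOF. Fix $0<\delta\le1$ for the present. Consider the Hilbert space of holomorphic functions on $\Omega$ with

$$\|h\|_N^2\equiv\int_\Omega|h|^2(1+|z|^2)^d\exp(-2Nu-2\delta N|\operatorname{Im}z|)\,dv_z<\infty .$$

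The weight is invariant under the involution. So this space is the complexification of its subspace of functions real on $\mathbb R^d$.

By Theorem 2.1(i), $Nu\le C$ within distance $1/N$ of $\mathbb R^d$. The mean value inequality, on balls of radius $1/N$ and on balls of fixed radius, gives

$$|h(x)|^2\le CN^{2d}(1+|x|^2)^{-d}\|h\|_N^2\quad(x\in\mathbb R^d),\qquad\sup_K|h|\le C_Ke^{N+C_K\delta N}\|h\|_N, \tag{4.4}$$

with constants independent of $\delta$. Restriction to $\mathbb R^d$ is therefore a Hilbert–Schmidt operator into $L_2$, with squared Hilbert–Schmidt norm at most $CN^{2d}$.

Let $S_{N,\delta}$ be the span of its real singular vectors with singular value at least 1. Then $\dim S_{N,\delta}\le CN^{2d}$, and $\|h\|_N\le\|h\|$ on $S_{N,\delta}$. For every $h$ in the Hilbert space,

$$\operatorname{dist}(h,\,S_{N,\delta}+iS_{N,\delta})\le\|h\|_N. \tag{4.5}$$

We claim that (c) holds for $S_{N,\delta}$. By Theorem 2.1(iv), continuity of translation in $L_1$, and bounded convergence,

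$$Nu(x+\zeta/N)\to\rho(x,\operatorname{Im}\zeta) \tag{4.6}$$

in $L_{1,\mathrm{loc}}(\mathbb R^d\times\mathbb C^d)$. Every subsequence has a further subsequence along which, for almost every $x$, (4.6) holds in $L_{1,\mathrm{loc}}(\mathbb C^d)$. The distances in (c) are at most 1. It is thus enough to show that they tend to 0 along this subsequence, for each such $x$ and each $(x,\xi)\in E_j$.

Use the coordinate $\zeta=N(z-x)$ on $\Omega$, and put $g(\zeta)=\gamma_j(\zeta)e^{-i\xi\cdot\zeta}$. By the Paley–Wiener theorem and the definition of $E_j$,

$$|g(\zeta)|\le C_k(1+|\zeta|)^{-k}e^{\rho(x,\operatorname{Im}\zeta)}\quad\text{for every }k. \tag{4.7}$$

For $L\ge1$, let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $|\zeta|\le L$, supported in $|\zeta|\le2L$, and with gradient at most $C/L$. When $N>2L/a$, we regard $\chi g$ as a function on $\Omega$ supported in $T_a$. Solve $\bar\partial s=g\,\bar\partial\chi$ by (4.3), with $\Phi=2Nu$. By (4.6) and (4.7), for all large $N$,

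$$\int_\Omega|s|^2e^{-2Nu}(1+|\zeta|^2)^{-2}dv_\zeta\le C/L^2,$$

where $C$ does not depend on $L$.

The function $G\equiv\chi g-s$ is holomorphic on $\Omega$. On $|\operatorname{Im}\zeta|<1$, the difference $g-G=(1-\chi)g+s$ is holomorphic and $Nu\le C$. The mean value inequality gives

$$|g(\zeta)-G(\zeta)|\le CL^{-1}(1+|\zeta|^2)\quad\text{for real }\zeta .$$

To remove the growth on the right, let $\psi(\zeta)=\gamma(\delta'\zeta)/\gamma(0)$ with $0<\delta'\le\delta$, and put $h=N^{d/2}\psi G$. Then

$$\|g^{j,N}_{x,\xi}-h\|\le\|(1-\psi)g\|+C_{\delta'}/L,$$

where the norm on the right is taken in the variable $\zeta$. This can be made as small as we please by choosing first $\delta'$ and then $L$.

With these fixed, we have $|\psi|^2e^{-2\delta|\operatorname{Im}\zeta|}(1+|z|^2)^d\le C(1+|\zeta|^2)^{-2}$. Since $dv_z=N^{-2d}dv_\zeta$,

$$\|h\|_N^2\le CN^{-d}\int_\Omega|G|^2e^{-2Nu}(1+|\zeta|^2)^{-2}dv_\zeta=O(N^{-d}).$$

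Together with (4.5), this proves the claim.

By a diagonal argument, (c) remains true for all $j$ when $\delta=\delta_N$ tends to 0 slowly enough. Put $S_N=S_{N,\delta_N}$. Then (a) and (b) follow from (4.4). ∎

LEMMA 4.2. *Let $p$ be bounded and continuous, with positive infimum, and let*

$$k_{N,p}(x)\equiv\sup\Big\{h(x)^2:\ h\in S_N,\ \int h^2p\,dx\le1\Big\}.$$

*For every real continuous $b$ with compact support,*

$$\liminf_{N\to\infty}N^{-d}\int b^2p\,k_{N,p}\,dx\ge(2\pi)^{-d}\int b^2|B|\,dx .$$

PROOF. Let $Q$ be the orthogonal projection of $L_2$ on $\sqrt p\,(S_N+iS_N)$. Fix $j$ and abbreviate the packets to $g_{x,\xi}$. Parseval's identity gives

$$\|v\|^2=(N/2\pi)^d\iint|\langle v,g_{x,\xi}\rangle|^2dx\,d\xi\quad\text{for all }v\in L_2 .$$

Apply this to $v=b\sqrt p\,e$, and sum over a basis $(e)$ of $S_N$ which is orthonormal for the weight $p$. We obtain

$$\int b^2p\,k_{N,p}\,dx=(N/2\pi)^d\iint\|Q(bg_{x,\xi})\|^2dx\,d\xi .$$

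The packet concentrates at $x$, so $\|bg_{x,\xi}-b(x)p(x)^{-1/2}\sqrt p\,g_{x,\xi}\|\to0$. By Lemma 4.1(c), it follows that $\|Q(bg_{x,\xi})\|^2\to b(x)^2$ in measure on $E_j$. Apply Fatou's lemma, and then let $j\to\infty$. ∎

PROOF OF THEOREM 4.1. *The measure.* Let $(e_{N,i})_i$ be an $L_2$-orthonormal basis of $S_N$. Let the $\theta_{N,i}$ be independent, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Define $\mu$ as the law of

$$h=\sum_N\sigma_N\sum_i\theta_{N,i}e_{N,i}. \tag{4.8}$$

Countably many sequences which are $o(N)$ are eventually dominated by a single one. By Lemma 4.1(a) and (b), we can therefore choose $\sigma_N=e^{-N+o(N)}$ so that the series converges on $T_{a/2}$ and on every compact subset of $\Omega$, uniformly in the point and in the $\theta$'s. Multiplying all the $\sigma_N$ by a small constant gives the last assertion of the theorem.

*Reduction to one term.* Given $n$, let $N$ be the largest integer with $n\sigma_N^2\ge\log n$. Then $N\sim\frac12\log n$. Drop the index $N$ from $\sigma_N$, $\theta_{N,i}$ and $e_{N,i}$.

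Write $f=f_h$, and let $f^\circ$ be the density obtained by omitting the $N$th term of (4.8). Both lie between fixed positive multiples of $f_0$. By Lemma 4.1(a), $f=(1+o(1))f^\circ$ uniformly in $x$ and $h$.

We may assume that $V_\Omega(f_0)>0$ and $\epsilon<1/4$. Choose $\lambda>0$ and a continuous $b$ with compact support, $0\le b\le w$, so that

$$\int\frac{b^2f^2}{f+\lambda}\,|B|\,dx\ge(1-\epsilon)\,2^dV_\Omega(f)$$

for all $h$ of the form (4.8). This is possible by dominated convergence, since $f$ is comparable with $f_0$. Put

$$p\equiv f^\circ+\lambda,\qquad\tau\equiv\int(bf^\circ)^2k_{N,p}\,dx .$$

Replacing $f^\circ$ by $f$ in both places changes $\tau$ by a factor $1+o(1)$. Lemma 4.2 thus gives, for each $h$,

$$\liminf_{n\to\infty}(2\pi)^d\tau/(\log n)^d\ge(1-\epsilon)V_\Omega(f). \tag{4.9}$$

Also $\tau\ge C^{-1}\int(bf_0)^2k_{N,1}\,dx$, so $\tau\to\infty$ uniformly in $h$.

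Let $\Delta\equiv b(\hat f_n-f)$, so that $L_n\ge(2\pi)^d\|\Delta\|^2$. Condition on all terms of (4.8) except the $N$th. This fixes $f^\circ$ and $\tau$. We shall show that, under the joint law of $\theta=(\theta_i)$ and the sample,

$$P\{\|\Delta\|^2\le(1-2\epsilon)\tau/n\}\to0, \tag{4.10}$$

uniformly in the conditioning. By (4.9), this yields (4.1) with $4\epsilon$ in place of $\epsilon$.

*Two operators.* Let $F$ be the matrix $(\int e_ie_jp\,dx)$. Then $F\ge\lambda I$ and $k_{N,p}=\sum(F^{-1})_{ij}e_ie_j$. Put $\bar e_i=\int e_if\,dx$, so that $\sum\bar e_i^2\le\|f\|^2\le C$. Define maps from $\mathbb R^{\dim S_N}$ to $L_2$ by

$$Rv\equiv bf^\circ\sum_i(F^{-1}v)_ie_i,\qquad R_1v\equiv bf\sum_iv_i(e_i-\bar e_i).$$

Their operator norms are bounded by a constant. The map $R$ does not depend on $\theta$, and the derivative of $\Delta$ with respect to $\theta$ is $-\sigma R_1$. Moreover,

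$$\operatorname{tr}(RFR^*)=\tau,\qquad\operatorname{tr}(R^*R_1)=\int b^2f^\circ f\,k_{N,p}\,dx-\bar e\cdot R^*(bf)=(1+o(1))\tau. \tag{4.11}$$

*The score.* The gradient in $\theta$ of the logarithm of the joint density is

$$\Xi=\sigma\sum_{l=1}^nZ_l+\Lambda,\qquad Z_l\equiv(e_i(X_l)-\bar e_i)_i,\qquad\Lambda_i\equiv-\pi\tan(\pi\theta_i/2).$$

The $\Lambda_i$ are independent, with mean 0 and variance $\pi^2$. Hence $E\|R\Lambda\|^2\le\pi^2\tau/\lambda=o(\sigma^2n\tau)$.

Given $\theta$, the vectors $RZ_l$ are independent and centered, and $\|RZ_l\|^2\le CN^{2d}$ by Lemma 4.1(a). The covariance of $Z_l$ is at most $(1+o(1))F$. So the covariance $\Gamma$ of $RZ_l$ has bounded operator norm, and $\operatorname{tr}\Gamma\le(1+o(1))\tau$. It follows that $\|\sum RZ_l\|^2$ has conditional mean at most $(1+o(1))n\tau$. Its conditional variance is at most

$$nE(\|RZ_1\|^4\mid\theta)+2n^2\operatorname{tr}\Gamma^2\le C(nN^{2d}+n^2)\tau=o(n^2\tau^2).$$

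Therefore

$$E\left(\frac{\|R\Xi\|}{\sigma\sqrt{n\tau}}-1\right)^+\to0. \tag{4.12}$$

*Integration by parts.* Let $\omega_0$ be smooth with values in $[0,1]$, equal to 1 on $[0,1-2\epsilon]$ and to 0 on $[1-\epsilon,\infty)$. Put

$$\omega\equiv\omega_0(n\|\Delta\|^2/\tau),\qquad Y\equiv\omega R^*\Delta,$$

both being 0 when $\|\Delta\|=\infty$. For fixed $n$, the vector field $Y$ is bounded and smooth in $\theta$, with bounded first derivatives. The joint density vanishes on the boundary of the cube. Hence $E(Y\cdot\Xi)=-E\operatorname{div}_\theta Y$. By (4.11),

$$-\operatorname{div}_\theta Y=\sigma\omega\operatorname{tr}(R^*R_1)+\frac{2\sigma n}\tau\,\omega_0'\big(n\|\Delta\|^2/\tau\big)\,(R_1^*\Delta)\cdot(R^*\Delta)=\sigma\tau(\omega+o(1)).$$

Here the second term is $O(\sigma)$, because $n\|\Delta\|^2\le\tau$ wherever $\omega_0'\ne0$. On the other hand, by (4.12),

$$E(Y\cdot\Xi)=E\,\omega\langle\Delta,R\Xi\rangle\le\sqrt{(1-\epsilon)\tau/n}\;E(\omega\|R\Xi\|)\le\sigma\tau\big(\sqrt{1-\epsilon}\;E\omega+o(1)\big).$$

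Thus $(1-\sqrt{1-\epsilon})E\omega\to0$. This proves (4.10), and with it (4.1).

Along a subsequence, the integrand of (4.1) tends to 0 for $\mu$-almost every $h$ and every rational $\epsilon>0$. Markov's inequality gives the inequality in (4.2). Applying it to $f_n^*$ and using Theorem 3.1, we get $V_\Omega(f_h)\le V(f_h)$ almost everywhere. The reverse inequality always holds. ∎

**5. Kernel estimators and Gamma densities.** Let $w=1$ until further notice.

Suppose first that $\Omega=\mathbb R^d+iK$, where $K$ is bounded, open, convex and symmetric. Then $u_\Omega$ is invariant under real translations, so it is a convex function of $\operatorname{Im}z$. It must therefore be the gauge function of $K$. Hence $B_\Omega(x)$ is the polar body $K^\circ$, and $V_\Omega=2^{-d}|K^\circ|$.

Now let $d=1$ and let $\Omega$ be arbitrary. By Perron's argument, $u_\Omega$ is harmonic off $\mathbb R$. By reflection it has a continuous normal derivative $\kappa(x)$ on $\mathbb R$. Thus

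$$B_\Omega(x)=[-\kappa(x),\kappa(x)],\qquad V_\Omega(f)=\int f\kappa\,dx .$$

Pickands' class $D_1$ consists of the characteristic functions for which $|\varphi|^2$ is eventually decreasing, $-\log|\varphi(t)|^2\sim2at$ for some $a>0$, and the derivative of $-\log|\varphi|^2$ tends to $2a$. For these, $J_n^2\sim(\log n)/(an)$ by Theorem 2.1 and Lemma 4.1 of [15].

THEOREM 5.1. *Let $d=1$ and $\varphi\in D_1$, with $a$ as above. Then $f_n^*$ satisfies*

$$\limsup_{n\to\infty}I_n^2/J_n^2\le aV(f)\le1 .$$

*The equality $aV(f)=1$ holds if and only if $f$ cannot be continued across any point of the lines $\operatorname{Im}z=\pm a$.*

PROOF. The first inequality is Theorem 3.1. The domain $\Omega_f$ contains $T_a$, and the restriction of $u=u_{\Omega_f}$ to $T_a$ is a competitor there. So $u(x+iy)\le|y|/a$ and $\kappa\le1/a$, with equality if $\Omega_f=T_a$.

Conversely, suppose that $\kappa(x)=1/a$ at some $x$. Hopf's lemma and symmetry give $u=|y|/a$ on $T_a$. If $T_a$ had a boundary point in $\Omega_f$, upper semicontinuity would give $u=1$ there. This contradicts the maximum principle, so $\Omega_f=T_a$. ∎

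As an example, let $\Omega$ be the plane without the slits $\{iy:|y|\ge a\}$. The class $\mathcal A(\Omega)$ contains all scale mixtures of centered Cauchy densities with scales at least $a$. The map $\zeta\mapsto a\sinh\zeta$ carries $T_{\pi/2}$ conformally onto $\Omega$ and preserves $\mathbb R$. Therefore

$$V_\Omega(f)=\frac2\pi\int\frac{f(x)}{\sqrt{a^2+x^2}}\,dx .$$

If $f\in\mathcal A(\Omega)$ and $\varphi\in D_1$ with this value of $a$, then even the best kernel has efficiency less than $2/\pi$ relative to $f_n^*$.

If $\Omega_f$ carries no nonconstant bounded subharmonic function, then $V(f)=0$. This happens when $f$ is meromorphic, like the logistic density, or algebraic, like $(2+x^2)^{-3/2}$. In the second example the conclusion uses both sheets.

We turn to the half line. For $0<\vartheta\le\pi$, let $\mathcal G_\vartheta$ be the class of densities $g$ on $(0,\infty)$ which extend holomorphically to the sector $|\arg z|<\vartheta$, and which satisfy

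$$|g(z)|\le C\min(|z|^\alpha,|z|^{-1-\alpha})$$

in some narrower sector about $(0,\infty)$, for some $C,\alpha>0$. A Gamma density of shape $k>1$ belongs to every $\mathcal G_\vartheta$. Its $J_n^2$ is of order $n^{-1+1/(2k)}$, by Theorem 2.1 of [15].

THEOREM 5.2. *One estimator sequence $\hat g_n$ satisfies*

$$\limsup_{n\to\infty}\frac{2\pi n}{\log n}\,E\int_0^\infty(\hat g_n-g)^2dx\le\frac1\vartheta\int_0^\infty\frac{g(x)}x\,dx \tag{5.1}$$

*for every $\vartheta$ and every $g\in\mathcal G_\vartheta$. Conversely, let $\mu$ be the measure of Theorem 4.1 for the strip $T_\vartheta$, and let $g_0\in\mathcal G_\vartheta$. For any estimator sequence and $\mu$-almost every $h$, the density $g(x)\propto g_0(x)e^{h(\log x)}$ belongs to $\mathcal G_\vartheta$ and satisfies (5.1) with $\ge$ in place of $\le$.*

PROOF. The logarithms of the observations have density $f(s)=e^sg(e^s)$. Take $w(s)=e^{-s/2}$ and $\hat f_n(s)=e^s\hat g_n(e^s)$. Then $\|w(\hat f_n-f)\|^2=\int(\hat g_n-g)^2dx$.

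The functions $f$, $wf$ and $w^2f$ decrease exponentially at both ends of a strip about the real axis. Hence $f\in\mathcal A(T_\vartheta)$. For this domain $\kappa=1/\vartheta$, and $\int w^2f\,ds=\int x^{-1}g\,dx$. So (2.1) is the right side of (5.1), and Theorems 3.1 and 4.1 apply. The tilted density lies in $\mathcal G_\vartheta$ because $h$ is bounded on a strip. ∎

**6. Discussion.** Exact constants for analytic classes are known when the class is described through the Fourier transform, as it is for a strip. See Golubev and Levit [8], Golubev, Levit and Tsybakov [9], Schipper [18] and, for adaptive estimators, Efromovich [6]. For functions analytic in a more general region, Ibragimov [12] found rates of convergence. I know of no earlier result which gives the constant for an arbitrary domain, or attains it without knowledge of the domain. Theorem 4.1 may also be contrasted with the work of Brown, Low and Zhao [4], who showed that under finite smoothness an estimator can be superefficient at every point.

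The extremal function $u$ is familiar from approximation theory. There it governs the widths of classes of holomorphic functions on compact sets (Widom [21], Nivoche [14]). Its slope along $\mathbb R^d$ is of the kind studied by Bedford and Taylor [3] and Baran [2]. Widths count the total number of parameters that must be estimated. Since the variance at $x$ is proportional to $f(x)$, the present problem also requires their distribution in $x$, which is what $|B(x)|$ gives.

Several devices in the proofs are borrowed. The correction (3.2) combines Pickands' sharp cut-off with the one-step improvement of a preliminary estimate. The last step of Section 3 is the linear aggregation of Rigollet and Tsybakov [17]. Lemma 4.1 adapts the construction of peak sections by $\bar\partial$ estimates (Tian [19]). The integration by parts in Section 4 is a truncated form of the van Trees argument (Gill and Levit [7]). The notion of "almost every" is modeled on prevalence (Hunt, Sauer and Yorke [11]).

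The results have limits. When $V(f)=0$, as for the Normal density, Theorem 3.1 gives only $I_n^2=o((\log n)^d/n)$ and does not identify the order. Densities in Pickands' classes $D_\gamma$ with $\gamma<1$ are not in $\mathcal A$ and are not treated. Finally, the convergence in Theorem 3.1 is for each fixed density, and the enumeration of designs is not meant as a practical algorithm.
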